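# Tight rates for shuffled SGDA in nonconvex-PŁ minimax optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cho and Yun (2023) showed that stochastic gradient descent-ascent with random reshuffling (SGDA-RR) finds an ε-stationary point of a nonconvex-PŁ finite sum with $O(\kappa^2n\varepsilon^{-2}+\kappa^3\sqrt n\,\varepsilon^{-3})$ component gradients, where κ is the dual condition number. We improve this bound under the same assumptions. One randomly timed reduction of the step size replaces $\kappa^3$ by $\kappa^{5/2}$ for small ε. If the primal function is also PŁ, constant step sizes suffice, and the noise term of the last iterate improves by a factor of at least κ, up to logarithms. Adding a slowly moving proximal anchor gives $O(\kappa n\varepsilon^{-2}+\kappa^{3/2}\sqrt n\,\varepsilon^{-3})$, which halves both exponents of κ. We prove matching lower bounds for both methods. They hold on every sample path, for every choice of permutations, and for time-varying step sizes.

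## 1 Introduction

We consider the finite-sum minimax problem

$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}} f(x;y):=\frac1n\sum_{i=1}^nf_i(x;y).$$

The components are smooth, $f$ may be nonconvex in $x$, and $-f$ satisfies a Polyak-Łojasiewicz (PŁ) inequality in $y$. Each step of stochastic gradient descent-ascent (**SGDA**) uses one component to move $x$ downhill and $y$ uphill. Implementations usually visit the components in a fresh random order in every epoch, a scheme called random reshuffling (**RR**).

Cho and Yun (2023) analyzed SGDA-RR on these *nonconvex-PŁ* problems. They also treated *PŁ(Φ)-PŁ* problems, where $\Phi=\max_yf(\cdot;y)$ is PŁ too. A recent survey (Emmanouilidis, 2026, Tables 1 and 7) lists their rates as the best known for SGDA-RR, and marks the nonconvex-PŁ lower bound as open. Their rates grow with the ratio of the two step sizes, but Ha (2026) showed that the order of this ratio cannot be reduced. This leaves the following question.

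> *What dependence on the condition number can shuffled descent-ascent achieve, and what dependence is unavoidable?*

### 1.1 Summary of contributions

Let $L$ be the smoothness constant, $\kappa_2$ the dual condition number, $B$ a bound on the gradient variance, and $V_0$ the initial gap. For small ε, the nonconvex-PŁ gradient complexity is $LV_0/\varepsilon^2$ times the entry below.

| Method | Upper bound | Matching lower bound |
|---|---|---|
| SGDA-RR (Cho and Yun) | $\kappa_2^2n+\kappa_2^{3}\sqrt{nB}/\varepsilon$ | none |
| SGDA-RR (Theorems 1, 2) | $\kappa_2^2n+\kappa_2^{5/2}\sqrt{nB}/\varepsilon$ | Theorem 4(b) |
| Anchored SGDA-RR (Theorem 3) | $\kappa_2n+\kappa_2^{3/2}\sqrt{nB}/\varepsilon$ | Theorem 4(a) |

If Φ is $\mu_1$-PŁ, the same table gives the cost of reaching accuracy $\varepsilon^2$, up to logarithms. In that case the prefactor is $L/\mu_1$, and $B$ is replaced by $B/\mu_1$. All results cover simultaneous and alternating updates.

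## 2 Problem setup

### 2.1 Notation

We write $z=(x;y)$, and $\nabla_1,\nabla_2$ for the two partial gradients. Norms are Euclidean and $n\ge2$. The iterate after $k$ epochs is $z_k$. The symbols $O,\Omega$ hide absolute constants, and $\tilde O$ also hides logarithms.

### 2.2 Algorithms: SGDA-RR and anchored SGDA-RR

An epoch of **SGDA-RR** visits $i\in\{1,\dots,n\}$ in a fresh, uniformly random order and performs

$$x^+=x-\alpha\nabla_1f_i(x;y),\qquad y^+=y+\beta\nabla_2f_i(x';y).$$

Here $x'=x$ in the simultaneous version and $x'=x^+$ in the alternating version. We use the epoch step sizes $a=n\alpha$ and $\eta=n\beta$, and their ratio $r=\eta/a$.

**Anchored SGDA-RR** stores one more vector $u$, with $u_0=x_0$. Epoch $k$ applies the updates above to the components $f_i(x;y)+L\|x-u_k\|^2$, with $\alpha=8\beta$. It then sets

$$u_{k+1}=u_k+\tfrac{\mu_2\eta}{32}(x_k-u_k),$$

where $\mu_2$ is the PŁ constant below. This is a reshuffled form of the smoothed GDA of Zhang et al. (2020) and Yang et al. (2022).

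### 2.3 Assumptions and definitions

The assumptions are those of Cho and Yun.

1. Every $\nabla f_i$ is $L$-Lipschitz.
2. For $j=1,2$ and all $z$, $\ \frac1n\sum_i\|\nabla_jf_i(z)-\nabla_jf(z)\|^2\le A\|\nabla_jf(z)\|^2+B$.
3. The maximum $\Phi(x)=\max_yf(x;y)$ is attained, and Φ is bounded below. We normalize $\inf\Phi=0$.
4. The inner gap $G(z):=\Phi(x)-f(z)$ satisfies $\|\nabla_2f\|^2\ge2\mu_2G$.
5. (PŁ(Φ)-PŁ case only.) $\|\nabla\Phi\|^2\ge2\mu_1\Phi$.

As in their analysis, $\mu_j\le L$ and $\kappa_j=L/\mu_j$. We fix a sufficiently small absolute constant $c_0\le1/100$ and put

$$\Lambda=\sqrt{1+A/n},\qquad \bar\eta=\frac{c_0}{L\Lambda},\qquad N=\frac{L^2\eta^2B}{n}.$$

The quantity $N$ measures the squared gradient error caused by one epoch of reshuffling.

## 3 Main results

### 3.1 Potential functions

Cho and Yun use the potential $V=4\Phi+G$, and we write $V_0=V(z_0)$. For $p\ge2L$ we combine $V$ with the Moreau envelope of Φ:

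$$M_p(x)=\min_{x'}\Big\{\Phi(x')+\frac p2\|x'-x\|^2\Big\},\qquad \mathcal W_p=M_p+\frac{4p}{\mu_2r}V.$$

Let $D_p=\Phi-M_p\ge0$. We omit the subscript when $p=2L$, and measure stationarity by

$$Q=L(D+G).$$

The envelope helps for the following reason. An inner gap $G$ disturbs the descent of Φ by order $\kappa_2LG$, but it disturbs the descent of $M$ only by order $LG$. The noise floor of $Q$ is therefore $\kappa_2N$, whereas an analysis based on $V$ alone gives $rN$. To return to the original criteria, we use a final phase with small steps in Theorem 1, and let $p$ increase over time in the proof of Theorem 2.

### 3.2 Main theorems: upper bounds

**Theorem 1 (Nonconvex-PŁ).** *Let Assumptions 1–4 hold, $r\ge14\kappa_2^2$, and $K\ge r\Lambda/c_0$. Set*

$$\eta_{\rm lo}=\frac r{100LK},\qquad \eta_{\rm hi}=\max\Big\{\eta_{\rm lo},\ \min\Big\{\bar\eta,\Big(\frac{rnV_0}{\kappa_2L^2BK}\Big)^{1/3}\Big\}\Big\}.$$

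*Draw $\tau,\tau'$ independently and uniformly from $\{0,\dots,K-1\}$. Run SGDA-RR with ratio $r$ for τ epochs at $\eta_{\rm hi}$, and then for $\tau'$ epochs at $\eta_{\rm lo}$. The final iterate satisfies*

$$\mathbb E\|\nabla\Phi(x_{\tau+\tau'})\|^2=O\left(\frac{rLV_0\Lambda}K+\Big(\frac{\kappa_2r^2L^2BV_0^2}{nK^2}\Big)^{1/3}+\frac{r^3B}{nK^2}\right).$$

**Gradient complexity.** For $\varepsilon^2\le LV_0\sqrt{\kappa_2/r}$, the cost of the third term is dominated by that of the second. Then $\mathbb E\|\nabla\Phi\|^2\le\varepsilon^2$ is reached with

$$O\left(\frac{rLV_0}{\varepsilon^2}\Big(n\Lambda+\frac{\sqrt{\kappa_2nB}}\varepsilon\Big)\right)\tag{1}$$

component gradients.

**Theorem 2 (PŁ(Φ)-PŁ).** *Let Assumptions 1–5 hold and $r\ge14\kappa_2^2$. For every constant $\eta\le\bar\eta$ and every $K\ge1$, SGDA-RR satisfies*

$$\mathbb EV(z_K)=O\Big(V_0e^{-\mu_1\eta K/(14r)}+(\kappa_1+\log r)\frac N{\mu_2}\Big).$$

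*In particular, put $E_K=\kappa_1^2\kappa_2r^2B/(\mu_1nK^2)$ and $\eta=\min\{\bar\eta,\frac{14r}{\mu_1K}\log(e+V_0/E_K)\}$. Then*

$$\mathbb EV(z_K)=O\big(V_0e^{-c_0K/(14\kappa_1r\Lambda)}\big)+\tilde O\Big(\frac{\kappa_1^2\kappa_2r^2B}{\mu_1nK^2}\Big).$$

**Gradient complexity.** Reaching $\mathbb EV\le\varepsilon^2$ costs

$$\tilde O\left(\kappa_1r\Big(n\Lambda+\frac{\sqrt{\kappa_2nB/\mu_1}}\varepsilon\Big)\right).\tag{2}$$

**Remark on the improvement.** In the leading noise terms, Theorems 1 and 2 of Cho and Yun have $r^3$ where we have $\kappa_2r^2$. The quotient is $r/\kappa_2\ge14\kappa_2$. Theorem 2 keeps their algorithm, output and criterion, with a smaller absolute constant in the step size cap. Theorem 1 keeps their updates and criterion, but changes the schedule and the output rule.

**Theorem 3 (Anchored SGDA-RR).** *Let $\Lambda'=\sqrt{1+\kappa_2A/n}$, and use the schedules of Appendix C.*

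*(i) Let Assumptions 1–4 hold and $\varepsilon^2\le LV_0\kappa_2^{-3/2}$. Anchored SGDA-RR, with an initially frozen anchor and a final phase of plain SGDA-RR, reaches $\mathbb E\|\nabla\Phi\|^2\le\varepsilon^2$ with gradient complexity*

$$O\left(\frac{\kappa_2LV_0}{\varepsilon^2}\Big(n\Lambda'+\frac{\sqrt{\kappa_2nB}}\varepsilon\Big)\right).$$

*(ii) Under Assumptions 1–5, anchored SGDA-RR reaches $\mathbb EV\le\varepsilon^2$ with gradient complexity*

$$O\left(\kappa_1\kappa_2\Big(n\Lambda'+\frac{\sqrt{\kappa_2nB/\mu_1}}\varepsilon\Big)\log\Big(e+\frac{\kappa_2V_0}{\varepsilon^2}\Big)\right).$$

## 4 Comparison with related works

Throughout this section $A=0$.

### 4.1 The with-replacement setting

For independent samples, Yang et al. (2022) obtain noise terms of order $\kappa_2^4B\varepsilon^{-4}$ for SGDA and $\kappa_2^2B\varepsilon^{-4}$ for its smoothed version. Ha (2026) proves that the first is tight for the average squared gradient along a predetermined nonincreasing schedule. Theorem 3 improves on the second once $\varepsilon\lesssim\sqrt{\kappa_2B/n}$.

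Several of our tools come from this literature.

- The Moreau envelope as a potential is due to Davis and Drusvyatskiy (2019). Jin et al. (2020) and Lin et al. (2020) use it with inexact inner maximization, and inequality (8) below is of their type.
- Random stopping follows Ghadimi and Lan (2013).
- The increasing parameter $p$ is related in spirit to the last-iterate arguments of Shamir and Zhang (2013) and Zamani and Glineur (2023).
- The potential in Appendix C is that of Zhang et al. (2020) and Yang et al. (2022). The latter also use a final stage to convert between stationarity criteria.

### 4.2 The without-replacement setting

The closest work is Cho and Yun (2023). Lemmas 5 and 6 are versions of their epoch estimates, reproved in the form we need. Das et al. (2022) study an epoch-wise alternating method under a two-sided PŁ condition. Tran-Dinh et al. (2024) and Jiang et al. (2024) analyze other shuffling methods, assuming concavity in $y$.

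For minimization, Rajput et al. (2020) and Cha et al. (2023) prove lower bounds for constant step sizes. Those bounds do not involve a dual condition number or a step size ratio.

### 4.3 The deterministic and variance-reduced settings

With exact gradients, smoothed GDA needs $O(\kappa_2\varepsilon^{-2})$ iterations, which is optimal (Pan and Li, 2026). Ha (2026) shows that plain GDA can fail when $r=o(\kappa_2^2)$.

Full-batch methods and variance-reduced methods (Chen et al., 2022) have no $\varepsilon^{-3}$ term. They lie outside the class studied here, in which every step uses one uncorrected component gradient. Our optimality claims concern this class.

## 5 Lower bounds for shuffled descent-ascent

A **shuffled descent-ascent method** chooses, for each epoch $k$, a permutation and step sizes $\alpha_k,\beta_k\in[0,\frac1{4L}]$. Its steps are

$$x^+=x-\alpha_k\big(\nabla_1f_i(x;y)+2L(x-u)\big),\qquad y^+=y+\beta_k\nabla_2f_i(x';y).$$

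Here $x'\in\{x,x^+\}$, and at each step $u$ is any point in the convex hull of the $x$-iterates so far. All choices may be random, adaptive, and made with full knowledge of the instance. Taking $u=x$ gives plain SGDA, so the class contains the methods of Theorems 1–3.

**Theorem 4 (Lower bounds).** *There are absolute constants $c,C>0$ with the following property. Let $n\ge2$, $L,B,\gamma>0$ and $\kappa_1,\kappa_2\ge C$. There is an instance on $\mathbb R\times\mathbb R^{n+1}$ satisfying Assumptions 1–5 with $A=0$, and an initial point with $V_0=8\gamma^2/\mu_1$, for which the following holds.*

*Consider any run of a shuffled descent-ascent method. Assume that $\gamma\le c\sqrt{\kappa_2B/n}$, or that all $\beta_k\le1/(nL)$. Suppose that after $T$ steps, some convex combination of the iterates has $\|\nabla\Phi\|<\gamma$ or $V<2\gamma^2/\mu_1$. Then:*

*(a) $T\ge c\,\kappa_1\kappa_2\big(n+\sqrt{\kappa_2nB}/\gamma\big)$.*

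*(b) If $\beta_k$ is nonincreasing and $\alpha_k\le\beta_k/r$, then $T\ge c\,\kappa_1r\big(n+\sqrt{\kappa_2nB}/\gamma\big)$.*

For nonconvex-PŁ problems, take $\gamma=2\varepsilon$ and $\mu_1=32\varepsilon^2/V_0$, so that $\kappa_1=LV_0/(32\varepsilon^2)$. Part (b) then matches (1), and part (a) matches Theorem 3(i), up to absolute constants when $A=0$.

For PŁ(Φ)-PŁ problems, take $\gamma=\sqrt{\mu_1}\,\varepsilon$. The two parts then match (2) and Theorem 3(ii) up to logarithms.

In the hard instance, $x$ must pass $\Omega(\kappa_1)$ barriers. Passing a pair of barriers requires a dual coordinate to cross $\Omega(\kappa_2)$ gates. If the ascent step is large, the noise within an epoch keeps these gates closed, whatever the order of the components.

Making primal progress wait for dual progress is an idea from Li et al. (2021) and Pan and Li (2026). The noise vectors form a regular simplex, the classical example in which every ordering has large partial sums.

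## 6 Conclusion

For bounded variance and small ε, the noise term of SGDA-RR with ratio $\Theta(\kappa_2^2)$ and the best randomized nonincreasing schedule has order $\kappa_2^{5/2}\sqrt{nB}\,LV_0\varepsilon^{-3}$. A proximal anchor lowers the exponent to $3/2$, which is optimal among shuffled descent-ascent methods.

We have not determined the optimal dependence on $A$, the rates in dimension much smaller than $n$, or whether non-monotone schedules can take plain SGDA-RR below the exponent $5/2$.

## Appendix A Technical propositions

In Appendices A–C, the superscript $+$ denotes the result of one whole epoch. Expectations in one-epoch estimates are conditional on the start of that epoch. The hidden constants in these estimates do not depend on $c_0$, so terms with a factor $O(c_0)$ can be absorbed by taking $c_0$ small.

### A.1 The primal function and its envelope

Under Assumptions 1, 3 and 4, Φ is $2\kappa_2L$-smooth, and $\nabla\Phi(x)=\nabla_1f(x;y^*)$ for every maximizer $y^*$. Moreover, $G(z)$ is at least $\mu_2/2$ times the squared distance from $y$ to the set of maximizers. These facts are from Nouiehed et al. (2019) and Karimi et al. (2016); see also Cho and Yun (2023, Appendix B.1). They give

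$$\|\nabla\Phi-\nabla_1f\|^2\le2\kappa_2LG\le\kappa_2^2\|\nabla_2f\|^2.\tag{3}$$

The function $\Phi+\frac L2\|\cdot\|^2$ is a supremum of convex functions, so it is convex. Hence the problem defining $M_p(x)$ is $(p-L)$-strongly convex. Its minimizer $\hat x$ satisfies $\nabla M_p(x)=p(x-\hat x)=\nabla\Phi(\hat x)$.

For $p=2L$, strong convexity gives $D\ge\frac L2\|x-\hat x\|^2=\|\nabla M\|^2/(8L)$. Under Assumption 5 it follows that

$$M=\Phi(\hat x)+\frac{\|\nabla M\|^2}{4L}\le\frac{3\|\nabla M\|^2}{4\mu_1}\le6\kappa_1D,\qquad V=4M+4D+G\le\frac{28Q}{\mu_1}.\tag{4}$$

### A.2 Without-replacement sampling

**Lemma 5.** *Let $F$ be the average of $\bar L$-smooth functions $F_1,\dots,F_n$, and let $\sigma_j^2=\frac1n\sum_i\|\nabla_jF_i(z)-\nabla_jF(z)\|^2$. Suppose $a,\eta\le1/(4\bar L)$. One epoch of SGDA-RR from $z$ gives*

$$x^+=x-a(\nabla_1F(z)+e_1),\qquad y^+=y+\eta(\nabla_2F(z)+e_2),$$

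*where, for $j=1,2$,*

$$\mathbb E\|e_j\|^2\le16\bar L^2\Big[a^2\Big(\|\nabla_1F(z)\|^2+\frac{\sigma_1^2}n\Big)+\eta^2\Big(\|\nabla_2F(z)\|^2+\frac{\sigma_2^2}n\Big)\Big].$$

*Proof.* Let $d_1$ be the largest root-mean-square distance from $x$ among the $n+1$ inner $x$-iterates. Define $d_2$ likewise for $y$, and put $d=d_1+d_2$. In both update orders, each gradient is evaluated at a point within root-mean-square distance $d$ of $z$. Every component is used once, so Minkowski's inequality gives $(\mathbb E\|e_j\|^2)^{1/2}\le\bar Ld$.

The sum of the first $t$ centered gradients at $z$ has mean square $\frac{t(n-t)}{n-1}\sigma_j^2\le n\sigma_j^2$ (Mishchenko et al., 2020, Lemma 1). Therefore

$$d_1\le a\big(\|\nabla_1F\|+\sigma_1/\sqrt n+\bar Ld\big),\qquad d_2\le\eta\big(\|\nabla_2F\|+\sigma_2/\sqrt n+\bar Ld\big).$$

Add these inequalities, absorb $(a+\eta)\bar Ld\le d/2$ on the left, and square. ∎

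## Appendix B Proofs for SGDA-RR

Throughout this appendix, $r\ge14\kappa_2^2$ and $\eta\le\bar\eta$. At the start of an epoch, write

$$g=\nabla_1f,\qquad h=\nabla_2f,\qquad\delta=\nabla\Phi-g,\qquad S=\|\nabla\Phi\|^2+r\|h\|^2.$$

By (3) and Assumption 4, we have $\|\delta\|^2\le r\|h\|^2/14$, $\|g\|^2\le2S$ and $S\ge2\mu_2rG$. Lemma 5 and Assumption 2 then give

$$\mathbb E\|e_j\|^2\le32\,(c_0^2S/r+N),\qquad\mathbb E\|g+e_1\|^2\le5S+64N.\tag{5}$$

We abbreviate $\|e\|^2=\|e_1\|^2+\|e_2\|^2$.

### B.1 Recurrence inequalities

**Lemma 6.** $\ \mathbb EV(z^+)\le V(z)-\frac a2S+O(\eta N)$.

*Proof.* Since $V=5\Phi-f$, smoothness gives

$$V(z^+)-V(z)\le-a\langle4\nabla\Phi+\delta,g+e_1\rangle-\eta\langle h,h+e_2\rangle+6\kappa_2La^2\|g+e_1\|^2+\tfrac L2\eta^2\|h+e_2\|^2.$$

Using $g=\nabla\Phi-\delta$, we have $\langle4\nabla\Phi+\delta,g\rangle\ge\frac52\|\nabla\Phi\|^2-\frac52\|\delta\|^2$. The linear terms without errors are thus at most

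$$-a\big(\tfrac52\|\nabla\Phi\|^2+\tfrac{23}{28}r\|h\|^2\big)\le-\tfrac45aS.$$

The linear error terms are at most

$$a\sqrt S\,(5\|e_1\|+\sqrt r\|e_2\|)\le\tfrac a{10}S+O(\eta\|e\|^2).$$

Since $\kappa_2La\le L\eta\le c_0$, the quadratic terms are $O(c_0)(aS+\eta\|e\|^2)$. Finally, (5) gives $\eta\,\mathbb E\|e\|^2\le64(c_0^2aS+\eta N)$. The claim follows for small $c_0$. ∎

The next lemma is the main estimate.

**Lemma 7.** *Let $2L\le p\le\mu_2r/7$ and $\omega=p/(\mu_2r)$. Let $p'=(1+\vartheta)p$ with $0\le\vartheta\le ap/4$. Then $0\le\mathcal W_p\le V$, and*

$$\mathbb E\mathcal W_{p'}(z^+)\le\mathcal W_p(z)+4\vartheta\omega V(z)-ap(D_p+G)+O(apN/\mu_2).\tag{6}$$

*In particular, for $p=p'=2L$,*

$$\mathbb E\mathcal W(z^+)\le\mathcal W(z)-2aQ(z)+O(a\kappa_2N).\tag{7}$$

*Proof.* The first claim follows from $0\le M_p\le V/4$ and $\omega\le1/7$.

Let $\varphi=p(x-\hat x)$. Smoothness of $f(\cdot;y)$ and the inequality $f(\hat x;y)\le\Phi(\hat x)$ give

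$$\begin{aligned}\langle\varphi,g\rangle&\ge p\Big(f(x;y)-f(\hat x;y)-\frac L2\|x-\hat x\|^2\Big)\\&\ge p\Big(D_p-G+\frac{p-L}2\|x-\hat x\|^2\Big)\ \ge\ p(D_p-G)+\frac14\|\varphi\|^2.\end{aligned}\tag{8}$$

Using $\hat x$ as a candidate in the definition of $M_{p'}(x^+)$, we get

$$M_{p'}(x^+)\le M_p(x)+\frac\vartheta{2p}\|\varphi\|^2+(1+\vartheta)a\Big[-\langle\varphi,g+e_1\rangle+\frac{ap}2\|g+e_1\|^2\Big].$$

We have $|\langle\varphi,e_1\rangle|\le\frac18\|\varphi\|^2+2\|e_1\|^2$. Also $pG\le\omega S/2$, $ap\le c_0\omega$ and $1/r\le\omega$. By (5) and (8), the expectation of the bracket is at most

$$-pD_p-\tfrac18\|\varphi\|^2+\big(\tfrac12+O(c_0)\big)\omega S+O(N).$$

Because $\vartheta/(2p)\le a/8$ and $\vartheta\le c_0$, this gives

$$\mathbb EM_{p'}(x^+)\le M_p(x)-apD_p+a\omega S+O(aN).$$

Add $4\omega(1+\vartheta)$ times the inequality of Lemma 6. The terms in $S$ sum to at most $-a\omega S\le-apG$. The noise terms sum to $O(apN/\mu_2)$, since $\omega\eta=ap/\mu_2\ge a$. ∎

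We next convert a small value of $Q$ into a small primal gradient. The cost does not depend on $V_0$.

**Lemma 8.** *Let $K\ge r\Lambda/c_0$, and run SGDA-RR from any point $z_0$ with $\eta=r/(100LK)$. Then*

$$\frac1K\sum_{k<K}\mathbb E\|\nabla\Phi(x_k)\|^2=O\Big(Q(z_0)+\frac{r^3B}{nK^2}\Big).$$

*Proof.* Here $\eta\le\bar\eta$ and $aK=1/(100L)$. Put $\bar S=\frac1K\sum_{k<K}\mathbb ES(z_k)$. The definition of $M$ gives $V(z_K)\ge4\Phi(x_K)\ge4M(x_0)-4L\|x_K-x_0\|^2$. Hence

$$V(z_0)-V(z_K)\le4Q(z_0)/L+4L\|x_K-x_0\|^2.$$

By Cauchy–Schwarz and (5), $\mathbb E\|x_K-x_0\|^2\le(aK)^2(5\bar S+64N)$. Summing Lemma 6 over the $K$ epochs and dividing by $aK$ now gives

$$\tfrac12\bar S\le400\,Q(z_0)+\tfrac15\bar S+O(rN).$$

Finally, $rN=r^3B/(10^4nK^2)$. ∎

### B.2 Proof of Theorem 1

Sum (7) over $K$ epochs with step $\eta_{\rm hi}\le\bar\eta$. This gives

$$\mathbb EQ(z_\tau)=O\Big(\frac{rV_0}{\eta_{\rm hi}K}+\frac{\kappa_2L^2\eta_{\rm hi}^2B}n\Big).$$

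By the choice of $\eta_{\rm hi}$, the right side is

$$O\left(\frac{rLV_0\Lambda}K+\Big(\frac{\kappa_2r^2L^2BV_0^2}{nK^2}\Big)^{1/3}+\frac{\kappa_2r^2B}{nK^2}\right).$$

Apply Lemma 8 conditionally on $z_\tau$, and use $\kappa_2\le r$. ∎

### B.3 Proof of Theorem 2

By (4), $\mathcal W\le V\le28Q/\mu_1$. Thus (7) is a contraction with factor $1-a\mu_1/14$, and

$$\mathbb E\mathcal W(z_k)\le V_0e^{-a\mu_1k/14}+O(\kappa_1N/\mu_2).\tag{9}$$

Deducing a bound on $V$ directly from (9) could lose a factor $r/\kappa_2$. We avoid this by increasing $p$ during the last epochs, which changes only the analysis.

Let $p_0=2L$ and $p_{j+1}=\min\{\mu_2r/7,\ p_j(1+ap_j/4)\}$. Let $J$ be the first index with $p_J=\mu_2r/7$. For $j\le J-2$, the bound $ap_j\le1$ gives

$$\frac1{p_{j+1}}\le\frac1{p_j}-\frac a5,\qquad ap_j\le8\log\frac{p_{j+1}}{p_j}.$$

Hence $J\le3/(aL)$ and $\sum_{j<J}ap_j=O(\log r)$.

In (6), substitute $V=4M_p+4D_p+G$ and use $16\vartheta\omega\le ap$. With $\omega_j=p_j/(\mu_2r)$, we obtain

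$$\mathbb E\mathcal W_{p_{j+1}}(z^+)\le\big(1+16(\omega_{j+1}-\omega_j)\big)\mathcal W_{p_j}(z)+O(ap_jN/\mu_2).\tag{10}$$

The product of the factors in (10) is at most $e^{16/7}$, and $\mathcal W_{p_J}\ge\frac47V$.

If $K\ge J$, apply (10) to the last $J$ epochs:

$$\mathbb EV(z_K)=O\big(\mathbb E\mathcal W(z_{K-J})+N\log r/\mu_2\big).$$

The first claim follows from (9) and $a\mu_1J\le3$.

If $K<J$, apply (10) from index $J-K$, starting with $\mathcal W_{p_{J-K}}(z_0)\le V_0$. The first claim follows again, because now $a\mu_1K\le3$.

Substituting the stated η gives the second claim. ∎

## Appendix C Proofs for anchored SGDA-RR

### C.1 Recurrence inequalities

Let $\eta\le c_0/(L\Lambda')$. The function $F=f+L\|x-u\|^2$ is $L$-strongly convex in $x$. Let $\Psi(y,u)=\min_xF$, attained at $\bar x$, and let $\hat u$ be the minimizer defining $M(u)$. In this appendix, put

$$g=\nabla_1F(z),\quad h=\nabla_2f(z),\quad\bar h=\nabla_2f(\bar x;y),\quad d=2L(u-x),$$

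$$H=\|g\|^2+\|h\|^2,\qquad R=\kappa_2H+\|d\|^2,\qquad P=F-2\Psi+2M(u).$$

Strong convexity gives $L\|x-\bar x\|\le\|g\|$ and $0\le F-\Psi\le\|g\|^2/(2L)$. In particular, $\|h-\bar h\|\le\|g\|$. Strong convexity and Assumption 4 also give

$$\tfrac L2\|\hat u-\bar x\|^2\le F(\hat u;y)-\Psi\le M(u)-\Psi\le G(\bar x;y)\le\frac{\|\bar h\|^2}{2\mu_2}\le\frac H{\mu_2}.$$

Since $\nabla M(u)-d=2L(x-\hat u)$, we obtain

$$0\le P-M(u)\le\frac{3H}{2\mu_2},\qquad L^2\|\hat u-\bar x\|^2\le2\kappa_2H,\qquad\|\nabla M(u)-d\|^2\le24\kappa_2H.\tag{11}$$

Next, $\Phi\ge f(\cdot;y)$ and smoothness imply $M(x)\ge f(z)-\|\nabla_1f(z)\|^2/(2L)$. As $\nabla_1f=g+d$, this gives

$$Q\le2LG+\tfrac12\|g+d\|^2\le R.\tag{12}$$

**Lemma 9.** *One epoch of anchored SGDA-RR satisfies*

$$\mathbb EP^+\le P-\frac\eta{256\kappa_2}R+O(\eta N).\tag{13}$$

*If the anchor is frozen instead, then $P'=P-M(u)$ satisfies*

$$\mathbb EP'^+\le(1-\mu_2\eta/6)P'+O\big(\eta(\mu_2M(u)+N)\big).\tag{14}$$

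*Proof.* By Danskin's theorem, the gradient of $P$ in $(x,y,u)$ is

$$\big(g,\ \ h-2\bar h,\ \ d+4L(\bar x-\hat u)\big).$$

Strong convexity makes $\bar x$ and $\hat u$ $O(1)$-Lipschitz, so $P$ is $O(L)$-smooth. One epoch moves $(x,y,u)$ by

$$\eta\big(-8(g+e_1),\ \ h+e_2,\ \ -d/(64\kappa_2)\big).$$

Lemma 5 with $\bar L=3L$ gives

$$\mathbb E\|e\|^2=O(L^2\eta^2)\Big(\Lambda^2H+\frac An\|d\|^2\Big)+O(N)=O(c_0^2R/\kappa_2+N).$$

We bound the terms in the smoothness inequality for $P$. Without errors, the linear terms in $x$ and $y$ are at most

$$\eta\big(-8\|g\|^2-\|h\|^2+2\|g\|\|h\|\big)\le-\tfrac34\eta H.$$

By (11), the linear term in $u$ is at most

$$\frac\eta{128\kappa_2}\big(-\|d\|^2+16L^2\|\bar x-\hat u\|^2\big)\le-\frac\eta{128\kappa_2}\|d\|^2+\frac\eta4H.$$

The linear error terms are at most $\frac\eta4H+O(\eta\|e\|^2)$. The quadratic term is $O(c_0\eta)(R/\kappa_2+\|e\|^2)$. Adding these bounds proves (13).

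If the anchor is frozen, the linear term in $u$ is absent. By (11) and $\|\nabla M(u)\|^2\le4LM(u)$, we have $R/\kappa_2=O(H+\mu_2M(u))$. Therefore

$$\mathbb EP'^+\le P'-\tfrac\eta4H+O\big(\eta(\mu_2M(u)+N)\big).$$

The first inequality in (11) now gives (14). ∎

### C.2 Proof of Theorem 3

It suffices to reach error $O(\varepsilon^2)$, since ε can be rescaled.

Initially $u=x_0$. By (3) and $\|\nabla\Phi\|^2\le4\kappa_2L\Phi$,

$$P'=2(F-\Psi)+M(x_0)-f(z_0)\le\|\nabla_1f(z_0)\|^2/L+G(z_0)=O(\kappa_2V_0).$$

Also $M(u_0)\le V_0$.

Suppose that, from some state, we run a uniformly random number of anchored epochs in $\{0,\dots,K-1\}$. Summing (13) and using (12) shows that the resulting point satisfies

$$\mathbb EQ=O\Big(\frac{\kappa_2\,\mathbb EP_{\rm start}}{\eta K}+\kappa_2N\Big).\tag{15}$$

**Part (i).** Take $\eta=\frac{c_0}L\min\{1/\Lambda',\ \varepsilon\sqrt{n/(\kappa_2B)}\}$, so that $\kappa_2N\le\varepsilon^2$. The run has three phases.

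1. Freeze the anchor for $\lceil6\log\kappa_2/(\mu_2\eta)\rceil$ epochs. By (14), afterwards $\mathbb EP=O(V_0+N/\mu_2)=O(V_0)$.
2. Run the randomly stopped phase with $K=\lceil\kappa_2V_0/(\eta\varepsilon^2)\rceil$. By (15), $\mathbb EQ=O(\varepsilon^2)$.
3. Run the phase of Lemma 8 with $r=14\kappa_2^2$ and horizon $\lceil r\Lambda/c_0+r^{3/2}\sqrt{B/n}/\varepsilon\rceil$, stopping at a uniformly random epoch. Then $\mathbb E\|\nabla\Phi\|^2=O(\varepsilon^2)$.

Since $n/\eta=O(L)(n\Lambda'+\sqrt{\kappa_2nB}/\varepsilon)$, the second phase has the stated cost. The costs of the other two are of no larger order, because $LV_0/\varepsilon^2\ge\kappa_2^{3/2}$.

**Part (ii).** Take $\eta=\frac{c_0}L\min\{1/\Lambda',\ \varepsilon\sqrt{\mu_1n/(\kappa_2B)}\}$, so that $\kappa_2N\le\mu_1\varepsilon^2$. By (4) and (11), $P=O(R/\mu_1)$. Thus (13) is a contraction with factor $1-\Omega(\mu_1\eta/\kappa_2)$, and $\mathbb EP=O(\varepsilon^2)$ after

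$$O\Big(\frac{\kappa_2}{\mu_1\eta}\log(e+\kappa_2V_0/\varepsilon^2)\Big)$$

epochs. Now run the randomly stopped phase with $K=\lceil\kappa_2/(\mu_1\eta)\rceil$. By (15), $\mathbb EQ=O(\mu_1\varepsilon^2)$. Then (4) gives $\mathbb EV=O(\varepsilon^2)$, and multiplying the number of epochs by $n$ gives the stated cost. ∎

## Appendix D Proof of the lower bounds

Symbols introduced here are local to this appendix, and $+$ denotes a single step. We choose large absolute constants in the order $C_1$, $C_2$, $C$, and then a small constant $c$.

### D.1 The instance

Let $I_j=[2j,2j+1]$ for $j\in\mathbb Z$. Fix $C^\infty$ functions on $\mathbb R$ with the following properties.

- θ is 4-periodic, $|\theta|\le2$, and $\theta=2(-1)^j$ on $I_j$.
- ψ is 2-periodic, $\psi\ge0$, and $\psi'=-1$ on every $I_j$.
- χ is even and nondecreasing on $[0,\infty)$. It equals 0 on $[0,\frac12]$ and 1 on $[1,\infty)$.
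- ζ has compact support, equals 1 on $[-2,2]$, and satisfies $|\zeta'|\le\frac14$.

For $X,Y\in\mathbb R$, define

$$Z=Y-\theta(X)\zeta(Y),\qquad\Gamma(X,Y)=\tfrac12Z^2+\psi(X)\chi(Z).$$

Then $\partial_YZ\in[\frac12,\frac32]$, and $Z=0$ at $Y=\theta(X)$. Since $Z\chi'(Z)\ge0$, we have $|\partial_Y\Gamma|\ge|Z|/2$.

The function $\Gamma-Y^2/2$ is periodic in $X$ and equals $\psi(X)$ for large $|Y|$. Its first and second derivatives are therefore bounded. Put

$$b=1+\sup\big(|\partial_X\Gamma|+|\partial_Y\Gamma-Y|\big).$$

For $U\in\mathbb R$ and $W\in\mathbb R^n$, define

$$\Xi(U,W)=\tfrac12\|W\|^2+2b\,\psi(U)\chi(\|W\|).$$

The Hessian of Ξ is bounded independently of $n$. Also $\nabla_W\Xi=\lambda W$ for a scalar $\lambda=\lambda(U,W)$ with $1\le\lambda=O(1)$.

Set

$$\ell=L/C_1,\qquad m=\lfloor\kappa_2/C_2\rfloor,\qquad s=2\gamma/\ell,\qquad\rho=s/\sqrt m.$$

Write $y=(v,w)\in\mathbb R\times\mathbb R^n$, and use the scaled variables $X=x/s$, $U=v/\rho$, $Y=U/m$ and $W=w/\rho$. With $\xi_i=\mathbf e_i-\frac1n\mathbf 1\in\mathbb R^n$, the instance is

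$$f=\frac{\mu_1}2\Big(x-\frac{2\gamma}{\mu_1}\Big)^2-\ell s^2\,\Gamma(X,Y)-\ell\rho^2\,\Xi(U,W),\qquad f_i=f+\sqrt B\,\langle\xi_i,w\rangle.$$

The initial point is $X=0$, $Y=2$, $W=0$.

### D.2 Checking the assumptions

The Hessian of $f_i$ has norm at most $\mu_1+O(\ell)\le L$, which gives Assumption 1. Since $\sum_i\xi_i=0$ and $\|\xi_i\|\le1$, Assumption 2 holds with $A=0$.

Both Γ and Ξ are nonnegative, and both vanish at $Y=\theta(X)$, $W=0$. Hence $\Phi(x)=\frac{\mu_1}2(x-2\gamma/\mu_1)^2$. This gives Assumptions 3 and 5, and $V_0=8\gamma^2/\mu_1$.

For Assumption 4, we compute

$$-\nabla_2f=\ell\rho\,\big(\partial_Y\Gamma+2b\psi'(U)\chi(\|W\|),\ \ \lambda W\big).$$

The second block bounds $\|W\|$. Since $\chi(t)\le2|t|$, the first block then bounds $|Z|$, so

$$Z^2+\|W\|^2=O\big(\|\nabla_2f\|^2/(\ell\rho)^2\big).$$

Since also $\chi(t)\le4t^2$,

$$G=O(\ell m\rho^2)(Z^2+\|W\|^2)=O(m/\ell)\,\|\nabla_2f\|^2.$$

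For large $C_2$, this is at most $\|\nabla_2f\|^2/(2\mu_2)$.

### D.3 The dynamics

A step with component $i$ reads

$$\begin{aligned}X^+&=(1-\alpha\mu_1-2\alpha L)X+2\alpha L\,u/s+\alpha\ell(1+\partial_X\Gamma),\\U^+&=U-\beta\ell\big(\partial_Y\Gamma+2b\psi'(U)\chi(\|W\|)\big),\\W^+&=(1-\beta\ell\lambda)W+(\beta\sqrt B/\rho)\,\xi_i.\end{aligned}$$

Our estimates for the dual updates are uniform in $X$, so they cover both update orders.

Put

$$\beta_\circ=\frac{12\rho}{\sqrt{nB}},\qquad\beta_*=\min\Big\{\beta_\circ,\frac1{nL}\Big\},\qquad\text{so that}\qquad\frac1{L\beta_*}=\Omega\Big(n+\frac{\sqrt{\kappa_2nB}}\gamma\Big).\tag{16}$$

Call an epoch and its steps *fast* if $\beta_k>\beta_*$, and *slow* otherwise. Call a step *closed* if it starts with $\|W\|\ge1$, and *open* otherwise.

If $\gamma\le c\sqrt{\kappa_2B/n}$, then $\beta_\circ\le1/(nL)$. If instead all $\beta_k\le1/(nL)$, the same inequality holds whenever a fast epoch exists. Thus every fast epoch satisfies $\beta>\beta_\circ$ and $\beta_\circ\le1/(nL)$.

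**Lemma 10.** *Every fast epoch splits into blocks of consecutive steps such that each block has length $q\le3/(\beta L)$ and at least half of its steps are closed.*

*Proof.* Let $q_0=\min\{n,\lceil1/(\beta L)\rceil\}\ge2$, and split the epoch into blocks with lengths $q\in[q_0,2q_0)$. Then

$$q\beta L\le3,\qquad q\beta^2\ge\min\{n\beta^2,\beta/L\}\ge n\beta_\circ^2.$$

Take two steps $t<t'$ of one block with $j=t'-t\in\{\lfloor q/2\rfloor,\lceil q/2\rceil\}$. Unrolling the update gives

$$W_{t'}=\pi_0W_t+\frac{\beta\sqrt B}\rho\sum_{l=1}^j\pi_l\,\xi_{i_l}.$$

The indices $i_l$ are distinct. Each $\pi_l$ is a product of at most $q$ factors $1-\beta\ell\lambda$, so $\pi_l\in[\frac12,1]$ for large $C_1$. By Cauchy–Schwarz and $q\le n$,

$$\Big\|\sum_{l=1}^j\pi_l\xi_{i_l}\Big\|^2=\sum_{l=1}^j\pi_l^2-\frac1n\Big(\sum_{l=1}^j\pi_l\Big)^2\ge\Big(1-\frac jn\Big)\frac j4\ge\frac{j(q-j)}{4q}\ge\frac q{18}.$$

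Hence $\|W_{t'}-\pi_0W_t\|^2\ge n\beta_\circ^2B/(18\rho^2)=8$, and the two steps cannot both be open. The cyclic shift of the block by $\lfloor q/2\rfloor$ therefore maps open steps injectively to closed steps. ∎

**Lemma 11.** *Any part of the run that takes $Y$ from above $1$ to below $-1$ contains at least $m/(2b\ell\beta_*)$ slow steps.*

*Proof.* The variable $U$ moves from above $m$ to below $-m$. Its update has the form $U^+=(1-\beta\ell/m)U+O(\beta\ell)$. For large $C_1$, a step from $U>m$ thus ends at or above $m-\frac14$, and a step from $|U|\le m$ has length at most $\frac14$.

There are $m$ intervals $I_j\subset[-m,m]$. Fix one of them. Consider the first time at which $U<2j$, and the last earlier time at which $U>2j+1$. The steps starting strictly between these times all start in $I_j$, and together they decrease $U$ by at least $\frac34$.

On these steps $\psi'(U)=-1$ and $|\partial_Y\Gamma|\le b$. An open step therefore decreases $U$ by at most $b\beta\ell$, while a closed step increases $U$ by at least $b\beta\ell$.

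By Lemma 10, complete fast blocks produce no net decrease. There are at most two incomplete fast blocks, and they produce a decrease of at most $6b\ell/L\le\frac14$. So the slow steps produce a decrease of at least $\frac12$, and there are at least $1/(2b\ell\beta_*)$ of them. Different intervals $I_j$ use disjoint sets of steps. ∎

**Lemma 12.** *For $j\ge0$, the first step that takes $X$ above $2j+1$ starts with $(-1)^jY>1$.*

*Proof.* Let $\bar X\ge0$ be the largest value of $X$ so far, so that $u/s\le\bar X$. Put $\nu=1-\alpha\mu_1-2\alpha L\ge\frac14$. Every step satisfies

$$X^+\le\nu X+(1-\nu)\bar X+\alpha\ell(1+\partial_X\Gamma),\qquad\alpha\ell(1+\partial_X\Gamma)\le b\alpha\ell\le\tfrac14.\tag{17}$$

At the step in question, $\bar X\le2j+1$. If $X<2j$, then (17) gives $X^+\le2j+1$, which is false. Hence $X\in I_j$, where $\theta=2(-1)^j$ and $\theta'=0$.

Suppose that $(-1)^jY\le1$. Since $Z$ is increasing in $Y$, we get $|Z|\ge1$. Then $\partial_X\Gamma=\psi'(X)=-1$, and (17) again gives $X^+\le2j+1$, a contradiction. ∎

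### D.4 Proof of Theorem 4

On the half-line $x\le\gamma/\mu_1$, we have $|\Phi'|\ge\gamma$ and $V\ge2\gamma^2/\mu_1$. The half-line is convex, so some iterate must leave it. In scaled variables, the run must reach

$$X>\frac\ell{2\mu_1}=\frac{\kappa_1}{2C_1}.$$

**(a)** Let $j$ be even. By Lemma 12, $Y$ moves from above $1$ to below $-1$ between the first passages of $X$ over $2j+1$ and $2j+3$. Since $\kappa_1\ge C$, the run contains $\Omega(\kappa_1)$ disjoint parts of this kind. Lemma 11 gives $T=\Omega(\kappa_1m/(L\beta_*))$, and (16) proves the claim.

**(b)** If $\beta_k$ is nonincreasing, all fast epochs precede all slow epochs. By Lemmas 11 and 12, $X$ cannot exceed $3$ before a slow step occurs. By (17), each slow step increases $\bar X$ by at most $b\ell\beta_*/r$. Therefore

$$T\ge\Big(\frac{\kappa_1}{2C_1}-3\Big)\frac r{b\ell\beta_*}=\Omega\Big(\frac{\kappa_1r}{L\beta_*}\Big),$$

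and (16) completes the proof. ∎
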